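# Additive median regression beyond the end of follow-up: identification, minimax rate and nearly optimal confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime whose conditional median is additive in $d\ge2$ covariates is observed under independent censoring, and follow-up ends at time $\tau$. The components have $k$ bounded derivatives. The conditional distribution function has $s$ bounded derivatives in time and need not be smooth in the covariates. We assume that the design density is bounded above and below, that the conditional density is bounded below, that the smallest median precedes $\tau$, and that the censoring survival function vanishes at most linearly at $\tau$.

The median is then identified on an explicit product set, on which it may greatly exceed $\tau$. The minimax $L^2$ rate on that set is $n^{-1/(2+1/k+(d-1)/s)}$, with $n/\log n$ in place of $n$ when linear vanishing is allowed. The curse of dimensionality therefore returns despite additivity, and smoothness in time governs it. We also construct an honest confidence band whose width is optimal up to a logarithmic factor, at every point and for every law satisfying the hypotheses with some slack.

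## 1. Introduction

Additive models are used because their components can be estimated at the univariate rate $n^{-k/(2k+1)}$. This holds for conditional means (Stone, 1985) and for conditional quantiles (Horowitz and Lee, 2005). Debbarh and Viallon (2006) obtained that rate, with a normal limit, for censored responses, and later derived almost certainty bands (Debbarh and Viallon, 2007). Their assumption (A) requires either that follow-up outlasts every lifetime or that the target involves only times within follow-up. Many cohort studies meet neither requirement for the median lifetime, because the study closes before low-risk subjects reach their median.

Additivity should help here. The effect of one covariate can be measured on subjects whom the other covariates put at high risk, and then transferred to everybody else. We determine how far this transfer goes and what it costs.

Powell (1984) and Ying, Jung and Wei (1995) studied censored median regression in linear models, and Chen and Khan (2001) in partially linear models. An additive Tobit model is fitted in arXiv:2107.01497. Van Keilegom and Akritas (1999), Lewbel and Linton (2002) and Chen, Dahl and Khan (2005) reach beyond the censoring point nonparametrically, by assuming a location or location-scale model with errors independent of the covariates. We make no such assumption, and we know of no earlier minimax theory for the resulting problem.

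The univariate rate survives at a fixed point strictly inside the identified region, but it fails at the frontier of that region. In a simple model with increasing effects and $s\le k$, the frontier rate is, up to logarithms, $n^{-k/(2k+d)}$. This is the rate of unstructured $d$-dimensional regression. A single modulus describes the interior, the frontier and the partially identified exterior.

Related phenomena include slow rates under identification by thin sets (Khan and Tamer, 2010), regression with a vanishing design density (Gaïffas, 2005) and structured extrapolation (Mammen, Martínez Miranda and Nielsen, 2015). Our constructions borrow the following ideas:

- inverse probability of censoring weights, as used by Debbarh and Viallon;
- extension of a function by reflection (Hestenes, 1941);
- median-of-means selection (Lecué and Lerasle, 2020);
- multiscale inversion of sign statistics (Dümbgen and Johns, 2004);
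- moduli of continuity as benchmarks (Donoho and Liu, 1991; Cai, Low and Xia, 2013).

Section 2 defines the estimators and Section 3 states the results. Section 4 builds the band, and Section 5 contains the proofs.

## 2. Notations

Let $(Y,C,\mathbf X)$ take values in $\mathbb R\times\mathbb R\times[0,1]^d$, with $d\ge2$ fixed. The variable $Y$ is a lifetime or an increasing transform of one. We observe $n$ independent copies of $(Z,\delta,\mathbf X)$, where $Z=Y\wedge C$ and $\delta=\mathbb I\{Y\le C\}$. Put $G(z)=P(C>z)$ and $\Phi(z|x)=P(Y\le z\mid \mathbf X=x)$, and let $f$ be the density of $\mathbf X$.

Fix integers $k,s\ge1$ and reals $0<\tau<T\le L$, $0<a<1$ and $0\le\gamma\le1$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on these numbers and on $d$, and $n$ is large.

The class $\mathcal H_k(L)$ consists of the functions on an interval ($[0,1]$ by default) that have a Lipschitz $(k-1)$-th derivative and satisfy $\max_{0\le j\le k}\|\varphi^{(j)}\|_\infty\le L$. Let $\mathcal M$ be the set of functions
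$$m(x)=\sum_{\ell=1}^d m_\ell(x_\ell),\qquad m_\ell\in\mathcal H_k(L),\quad m\le T,\quad a\le\min m\le\tau-a .$$
Once $\ell$ is fixed, we write $x=(t,u)$ with $t=x_\ell$ and $u=x_{-\ell}$.

Marginal integration may involve values of $m$ that are not identified. We therefore normalize the components by marginal minimization:
$$\eta_\ell(t)=\min_u m(t,u),\qquad \mu=\min m,\qquad g_\ell=\eta_\ell-\mu,\qquad g_{-\ell}(u)=\sum_{j\ne\ell}g_j(u_j).$$
The function $\eta_\ell$ belongs to $\mathcal H_k(L)$ and differs from $m_\ell$ by a constant. Moreover,
$$m(x)=\eta_\ell(t)+g_{-\ell}(u)=\sum_{j=1}^d\eta_j(x_j)-(d-1)\mu. \tag{2.1}$$
Define
$$\mathcal O_\ell=\{t:\eta_\ell(t)\le\tau\},\qquad \mathcal O=\mathcal O_1\times\dots\times\mathcal O_d .$$
On $\mathcal O$ the median can be as large as $\tau+(d-1)(\tau-\mu)$.

Set $V_n=1$ if $\gamma<1$ and $V_n=\log n$ if $\gamma=1$. Put
$$r_n=\Big(\frac{V_n\log n}{n}\Big)^{k/(2k+1)},\qquad \varepsilon_n=\Big(\frac{V_n}{n}\Big)^{1/\{2+1/k+(d-1)/s\}} .$$
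Then $r_n=o(\varepsilon_n)$.

Let $\Pi_n$ be the set of polynomials of degree less than $k$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. An $\epsilon$-net of a class is a smallest subset that approximates every element within $\epsilon$ in supremum norm. For $\mathcal M$ and for subsets of $\mathcal H_k(L)$, its log-cardinality is $\lesssim\epsilon^{-1/k}$ (Kolmogorov and Tikhomirov, 1959).

We split the sample into four parts of size $\lfloor n/4\rfloor$.

**Synthetic responses.** Let $G_n^\star$ be the Kaplan–Meier estimator of $G$ computed on the first part. Put $\tau_n=\tau-n^{-k/(2k+1)}$ and $b_0=\min\{\tau/(2s),T-\tau\}$. For a subject in another part, define
$$\xi(z)=\frac{\delta\,\mathbb I\{Z\le z\}}{G_n^\star(Z)}-\frac12,\qquad 0\le z\le\tau_n,$$
where a ratio with zero denominator is zero. Extend $\xi$ up to time $\tau+b_0$ by
$$\xi(\tau_n+y)=\sum_{j=1}^s(-1)^{j-1}\binom sj\,\xi\big(\tau_n-(j-1)y\big). \tag{2.2}$$
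This extension makes subjects whose median slightly exceeds $\tau$ usable.

**A selection rule.** The median of means $\mathrm{MOM}_q$ of $N\ge q$ numbers is a median of the averages of $q$ consecutive blocks of size $\lfloor N/q\rfloor$. Take a set $B\subset[0,1]^d$, responses $\zeta(\cdot)$ on $[0,\tau]$, and a finite family $\mathcal N$ of nonnegative functions on $B$. Put
$$\Gamma_\theta=\mathbb I_B(\mathbf X)\int_0^{\theta(\mathbf X)\wedge\tau}\zeta(z)\,dz,\qquad q=\lceil24\log(n|\mathcal N|)\rceil .$$
We denote by $\mathrm{Sel}(B,\zeta,\mathcal N)$ a minimizer over $\theta'\in\mathcal N$ of $\max_{\theta''\in\mathcal N}\mathrm{MOM}_q(\Gamma_{\theta'}-\Gamma_{\theta''})$.

**Pilot estimators.** On the second part, compute $\tilde m=\mathrm{Sel}([0,1]^d,\xi,\mathcal N)$, where $\mathcal N$ is a $(V_n/n)^{k/(2k+1)}$-net of $\mathcal M$. Define $\tilde g_\ell$ from $\tilde m$ as above, and put $D_\ell=\{\tilde g_\ell\le a/2\}$. Let $Q_\ell\subset[0,1]$ be an interval of length $1\wedge a/(8dL)$ containing a minimizer of $\tilde g_\ell$. Write $Q=\prod_jQ_j$, $Q_{-\ell}=\prod_{j\ne\ell}Q_j$ and $D_{-\ell}=\prod_{j\ne\ell}D_j$.

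Divide $[0,1]$ into $\lceil r_n^{-1/k}\rceil$ equal intervals. For each such interval $I$ that meets $D_\ell$, use the third part to compute
$$\tilde m+\hat p_I=\mathrm{Sel}\Big(I\times Q_{-\ell},\ \xi,\ \big\{\tilde m(x)+p(t):p\in\Pi_n,\ \sup_I|p|\le a/4\big\}\Big).$$
Define $\hat g_\ell$ on $D_\ell$ by gluing the functions $\tilde g_\ell+\hat p_I$ and subtracting the infimum over $D_\ell$. Put $\hat g_{-\ell}=\sum_{j\ne\ell}\hat g_j$. Let $\hat\mu$ be the average of $\tilde m-\sum_j\hat g_j$ over $Q$, projected onto $[0,\tau]$.

**Final estimators.** Let
$$B_\ell=\{(t,u):u\in D_{-\ell},\ \hat g_{-\ell}(u)\le\varepsilon_n^{1/s}\},$$
and let $\mathcal N_\ell$ be an $\varepsilon_n$-net of the nonnegative functions of $t$ in $\mathcal H_k(L)$. On the fourth part, compute
$$\hat\eta_\ell=\tau\wedge\mathrm{Sel}\big(B_\ell,\ \xi(\,\cdot+\hat g_{-\ell}(\mathbf X_{-\ell})),\ \mathcal N_\ell\big),\qquad \hat m(x)=\sum_\ell\hat\eta_\ell(x_\ell)-(d-1)\hat\mu. \tag{2.3}$$

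## 3. Hypotheses and Results

Let $\mathcal P$ be the set of laws satisfying the following conditions.

- **(C.1)** $C$ is independent of $(\mathbf X,Y)$.
- **(C.2)** $C\le\tau$, $G$ is continuous on $(-\infty,\tau)$, and $G(z)\ge a(\tau-z)^\gamma$ for $0\le z<\tau$.
- **(C.3)** For every $x$, the restriction of $\Phi(\cdot|x)$ to $[0,T]$ belongs to $\mathcal H_s(L)$ and has derivative at least $a$ almost everywhere.
- **(C.4)** $\Phi(m(x)|x)=1/2$ for every $x$, where $m\in\mathcal M$.
- **(F.1)** $a\le f\le1/a$ on $[0,1]^d$.

We call $P\in\mathcal P$ *inner* if, for some $\iota\in(0,1]$, we have $m\le T-\iota$ and (C.3–4) hold with $a+\iota$ and $L-\iota$ in place of $a$ and $L$.

**Remark 1.** The case $\gamma=0$ covers censoring at a fixed date, with or without earlier drop-out. The case $\gamma=1$ covers uniform censoring. The requirement $\mu\le\tau-a$ says that the subjects most at risk reach their median during the study. Neither $f$ nor $x\mapsto\Phi(z|x)$ has to be continuous.

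**Theorem 3.1.**

*(i) For $P\in\mathcal P$, the law of the observations determines the sets $\mathcal O_\ell$, each $\eta_\ell$ on $\mathcal O_\ell$, and $m$ on $\mathcal O$. If $P$ is inner, it determines neither $\eta_\ell(t)$ for $t\notin\mathcal O_\ell$ nor $m(x)$ for $x\notin\mathcal O$.*

*(ii) The estimators (2.3) satisfy*
$$\sup_{P\in\mathcal P}\mathbb E\int_{\mathcal O_\ell}(\hat\eta_\ell-\eta_\ell)^2\lesssim\varepsilon_n^2,\qquad \sup_{P\in\mathcal P}\mathbb E\int_{\mathcal O}(\hat m-m)^2\lesssim\varepsilon_n^2 .$$

*(iii) Let $a$ be small enough and $L$ large enough, given $\tau,T,k,s,d$. Then both suprema are $\gtrsim\varepsilon_n^2$ for all estimators, even if they are restricted to laws with $\mathcal O=[0,1]^d$.*

**Remark 2.** When $s=k$ and $\gamma<1$, the minimax rate is $n^{-k/(2k+d)}$. It is slower when $s<k$. By contrast, $m\wedge\tau$ can be estimated in $L^2$ at the rate $(V_n/n)^{k/(2k+1)}$; see (5.3). The loss in $L^2$ therefore comes entirely from medians beyond the end of follow-up.

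We now describe the difficulty at a given law and a given point. Put
$$v_\ell(t,b)=\mathrm{Leb}\{u:m(t,u)\le\tau+b\},\qquad \mathcal I_\ell(\varphi)=\int_0^1\varphi(t)^2\,v_\ell\big(t,|\varphi(t)|^{1/s}\big)\,dt,$$
$$\omega_\ell(t;N)=\sup\big\{|\varphi(t)|:\ \varphi\in\mathcal H_k(1),\ N\,\mathcal I_\ell(\varphi)\le1\big\}.$$
Since $\mathcal I_\ell(\lambda\varphi)\le\lambda^2\mathcal I_\ell(\varphi)$ for $0<\lambda\le1$, we have
$$\omega_\ell(t;N/A)\le A^{1/2}\omega_\ell(t;N),\qquad A\ge1. \tag{3.1}$$

**Theorem 3.2.**

*(i) Let $\hat B_\ell(t)$ be the intervals of Section 4. For every $P\in\mathcal P$, outside an event of probability $\lesssim n^{-2}$, we have for all $\ell$ and all $t\in[0,1]$*
$$\eta_\ell(t)\in\hat B_\ell(t),\qquad |\hat B_\ell(t)|\lesssim\omega_\ell\Big(t;\frac n{V_n\log^2n}\Big)\le V_n^{1/2}(\log n)\,\omega_\ell(t;n).$$

*(ii) Let $P$ be inner and let $0<\alpha<1/3$. There is $c=c(P,\alpha)>0$ with the following property, for all $n$, $\ell$ and $t$. Any interval that covers $\eta_\ell(t)$ with probability at least $1-\alpha$ throughout $\mathcal P$ has length at least $c\,\omega_\ell(t;n)$ with $P$-probability at least $1-3\alpha$.*

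*Both statements also hold for $m(x)$, with $\sum_\ell\omega_\ell(x_\ell;\cdot)$ in place of $\omega_\ell(t;\cdot)$.*

The modulus can be evaluated across the frontier of the identified region.

**Corollary 3.1.** *Fix $P\in\mathcal P$ and $t_0\in(0,1)$. The constants below may depend on both.*

*(i) If $\eta_\ell(t_0)<\tau$, then $\omega_\ell(t_0;N)\asymp N^{-k/(2k+1)}$ for large $N$.*

*(ii) Suppose that $\eta_\ell(t_0)=\tau$ and that $\eta_\ell$ is continuously differentiable near $t_0$, with $\eta_\ell'(t_0)\ne0$. Suppose also that $\mathrm{Leb}\{g_{-\ell}\le y\}\asymp y^\rho$ as $y\downarrow0$, for some $\rho>0$. Put*
$$\nu=\max(k,s),\qquad e_N=N^{-1/(2+1/k+\rho/\nu)},\qquad \Delta=\tau-\eta_\ell(t).$$
*Then, uniformly for $t$ near $t_0$ and $N$ large,*
$$\omega_\ell(t;N)\asymp\begin{cases}(N\Delta^\rho)^{-k/(2k+1)},&\Delta\ge e_N^{1/\nu},\\ e_N,&|\Delta|\le e_N^{1/\nu},\\ |\Delta|^{\nu},&\Delta\le-e_N^{1/\nu}.\end{cases}$$

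The proofs rest on one observation. A change of size $\epsilon$ in a median can be hidden entirely after time $\tau$ when that median exceeds $\tau$ by more than about $\epsilon^{1/s}$. For smaller medians, (2.2) reveals the change. At the frontier, these informative subjects may form a fraction of only $\epsilon^{(d-1)/s}$. Their other covariates are near the minimizers of the corresponding components, where the pilot estimators attain the univariate rate up to logarithms.

## 4. Application: construction of confidence bands

### 4.1 Construction

Fix $\ell$. Consider all triples $(I,p,b)$ in which $I\subset[0,1]$ is a closed interval with endpoints in $n^{-1}\mathbb Z$, $p\in\Pi_n$, and $b\in n^{-1}\mathbb Z\cap[0,b_0]$. Their number $M_n$ is polynomial in $n$. Put $q=\lceil8\log(n^3M_n)\rceil$.

For each triple, let $N_E$ count the subjects of the fourth part whose covariates lie in
$$E=\{(t,u)\in I\times D_{-\ell}:\ 0\le p(t)+\hat g_{-\ell}(u)\le\tau+b\}.$$
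When $N_E\ge q$, let $S$ be the $\mathrm{MOM}_q$ of their values $\xi\big(p(X_\ell)+\hat g_{-\ell}(\mathbf X_{-\ell})\big)$, and put
$$\Lambda=A_1\Big\{r_n+b^s+(V_n\log n/N_E)^{1/2}\Big\}.$$
The constant $A_1$ is fixed in (5.6). Define
$$\mathcal S_\ell=\Big\{\theta\in\mathcal H_k(L):\ a\min_I|\theta-p|\le|S|+\Lambda\ \text{ for every triple with }N_E\ge q\Big\}.$$
The band is
$$\hat B_\ell(t)=\Big[\inf_{\theta\in\mathcal S_\ell}\theta(t),\ \sup_{\theta\in\mathcal S_\ell}\theta(t)\Big],$$
or $[0,T]$ if $\mathcal S_\ell$ is empty. A band for $m$ follows by inserting these intervals and $[\hat\mu\pm A_0r_n]$ in (2.1), where $A_0$ comes from Lemma 5.3.

The construction does not require knowing which points are identified. It does use the constants that define $\mathcal P$. The procedures are designed to establish rates, and we claim neither computational efficiency nor a limit law.

### 4.2 Illustration: increasing effects

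Let $m(x)=\mu+\sum_\ell x_\ell$ and $\tau=\mu+t_0$, with $0<t_0<1$. The medians reached during follow-up correspond to the simplex $\{\sum_\ell x_\ell\le t_0\}$. The identified region is $\mathcal O=[0,t_0]^d$, whose volume is $d!$ times larger.

Corollary 3.1 applies with $\rho=d-1$. For $s\le k$ it gives $e_n=n^{-k/(2k+d)}$. Take ten covariates and $k=s=2$. Up to logarithms, the best honest interval for $\eta_\ell(t)$ has length $n^{-2/5}$ at a fixed $t\in(0,t_0)$ and $n^{-1/7}$ at $t=t_0$. At a fixed $t$ slightly above $t_0$, its length remains of order $(t-t_0)^2$.

## 5. Proof

Throughout, $\chi$ is a fixed smooth function supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$.

### 5.1 Preliminary lemmas

**Lemma 5.1.** *Outside an event of probability $\lesssim n^{-3}$ determined by the first part, the following holds conditionally on that part. For $0\le z\le\tau+b_0$, we have $\mathbb E[\xi(z)^2\mid\mathbf X]\lesssim V_n$ and*
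$$\mathbb E[\xi(z)\mid\mathbf X=x]=w(z,x)\{z-m(x)\}+R(z,x), \tag{5.1}$$
*where $a\le w\le L$ and $|R|\lesssim(z-\tau)_+^s+n^{-k/(2k+1)}$.*

*Proof.* We have $P(Y=C)=0$ and $P(Y>\tau)\ge a(T-\tau)$. We use the inequality of Bitouzé, Laurent and Massart (1999), with the roles of $Y$ and $C$ exchanged. For a sample of size $N$ and an absolute constant $c_0$, it states that
$$P\Big(\sqrt N\sup_zP(Y>z)\,|G^\star_n(z)-G(z)|>y\Big)\le2.5\,e^{-2y^2+c_0y},\qquad y>0.$$
Hence $\sup_{z<\tau}|G_n^\star-G|\lesssim(\log n/n)^{1/2}$ with the required probability. Since $G(\tau_n)\ge an^{-k/(2k+1)}$, it follows that $G_n^\star\ge G/2$ on $(-\infty,\tau_n]$.

By (C.2–3), $\int_{-\infty}^{\tau_n}d\Phi(\cdot|x)/G\lesssim V_n$. For $z\le\tau_n$, (C.1) gives
$$\mathbb E[\xi(z)\mid \mathbf X=x]+\tfrac12=\int_{-\infty}^z\frac G{G_n^\star}\,d\Phi(\cdot|x)=\Phi(z|x)+O\big(V_n(\log n/n)^{1/2}\big).$$
The remainder is $o(n^{-k/(2k+1)})$. The second moment is $\lesssim V_n$ by the same calculation.

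The $s$-th difference of $\Phi(\cdot|x)$ with step $y$ is at most $Ly^s$ in absolute value, and the coefficients in (2.2) sum to one. Both bounds therefore extend to $z>\tau_n$, with an additional bias of at most $L(z-\tau_n)^s$. Finally, (C.3–4) give $\Phi(z|x)-1/2=w\{z-m(x)\}$ with $a\le w\le L$. ∎

We will use the following standard fact. If $q$ independent block averages each have variance at most $\sigma^2$, then, with probability at least $1-e^{-q/8}$,
$$\text{more than half of them lie within }2\sigma\text{ of their expectations.} \tag{5.2}$$
It follows from the inequalities of Chebyshev and Hoeffding. On this event, the median lies between two of these accurate averages.

**Lemma 5.2.** *Write $\|h\|_B^2=\mathbb E[h(\mathbf X)^2\mathbb I_B(\mathbf X)]$. Suppose that the pairs $(\mathbf X,\zeta)$ are independent and identically distributed. Suppose that, for $x\in B$ and $z\in[0,\tau]$,*
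$$\mathbb E[\zeta(z)^2\mid x]\lesssim V_n,\qquad \mathbb E[\zeta(z)\mid x]=w(z,x)\{z-\theta(x)\}+R(z,x),$$
*where $\theta\ge0$, $a\le w\le L$ and $|R|\le\beta$. If $\log|\mathcal N|=o(n)$, then, with probability at least $1-n^{-3}$, the function $\hat\theta=\mathrm{Sel}(B,\zeta,\mathcal N)$ satisfies*
$$\|\hat\theta\wedge\tau-\theta\wedge\tau\|_B^2\lesssim\min_{\theta'\in\mathcal N}\|\theta'-\theta\|_B^2+P(\mathbf X\in B)\beta^2+\frac{V_n\log(n|\mathcal N|)}n .$$

*Proof.* Let $y^2$ be the sum of the last two terms. Put $e(\theta')=\|\theta'\wedge\tau-\theta\wedge\tau\|_B$ and
$$K(\theta')=\mathbb E\Big[\mathbb I_B\int_{\theta\wedge\tau}^{\theta'\wedge\tau}w(z,\mathbf X)\{z-\theta(\mathbf X)\}\,dz\Big].$$
Unless it is a single point, the range of integration lies between $\theta$ and $\theta'$. Therefore
$$\tfrac a2\,e(\theta')^2\le K(\theta')\le\tfrac L2\|\theta'-\theta\|_B^2 .$$

By the Cauchy–Schwarz inequality, $\Gamma_{\theta'}-\Gamma_{\theta''}$ has variance $\lesssim V_n\{e(\theta')+e(\theta'')\}^2$. Its mean differs from $K(\theta')-K(\theta'')$ by at most $y\{e(\theta')+e(\theta'')\}$. By (5.2) and a union bound, with probability at least $1-n^{-3}$, all pairs satisfy
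$$\big|\mathrm{MOM}_q(\Gamma_{\theta'}-\Gamma_{\theta''})-K(\theta')+K(\theta'')\big|\le Ay\{e(\theta')+e(\theta'')\}$$
for a constant $A$.

Let $\theta^\circ$ attain $e_0=\min_{\mathcal N}\|\theta'-\theta\|_B$. The selection criterion at $\theta^\circ$ is at most
$$\tfrac L2e_0^2+Aye_0+\sup_{e\ge0}\big(Aye-\tfrac a2e^2\big)\lesssim e_0^2+y^2 .$$
The criterion at $\hat\theta$ is no larger. Taking $\theta''=\theta^\circ$ shows that it is at least $\frac a2e(\hat\theta)^2-\frac L2e_0^2-Ay\{e(\hat\theta)+e_0\}$. The result follows. ∎

**Lemma 5.3.** *There is a constant $A_0$ such that, outside an event of probability $\lesssim n^{-2}$ determined by the first three parts, the conclusion of Lemma 5.1 holds and, for every $\ell$,*
$$\{g_\ell\le a/4\}\subset D_\ell,\qquad \sup_{D_\ell}|\hat g_\ell-g_\ell|\le A_0r_n,\qquad|\hat\mu-\mu|\le A_0r_n .$$

*Proof.* Lemmas 5.1 and 5.2 and (F.1) give
$$\int(\tilde m\wedge\tau-m\wedge\tau)^2\lesssim(V_n/n)^{2k/(2k+1)}\le r_n^2. \tag{5.3}$$
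Both truncated functions have bounded Lipschitz constants, so their difference is uniformly $o(1)$. The same is then true of the differences between their minima and between their marginal minima. If $g_\ell(t)\le a/4$, then $\eta_\ell(t)\le\tau-3a/4$, and hence $\tilde g_\ell(t)\le a/4+o(1)$. This proves the inclusion.

Let $I$ be an interval of the partition that meets $D_\ell$. On $B=I\times Q_{-\ell}$ and on $Q$, we have $a\le\tilde m\le\tau-a/4$. Thus $m<\tau$ and $\varphi:=m-\tilde m=o(1)$ on these sets. All candidates in the second selection take values in $[0,\tau]$ on $B$.

By additivity, $\varphi(t,u)=\bar\varphi(t)+\varphi^\circ(u)$, where $\varphi^\circ$ has mean zero on $Q_{-\ell}$. Restricting (5.3) to $Q$ gives $\int_{Q_{-\ell}}(\varphi^\circ)^2\lesssim r_n^2$.

Rounding a Taylor polynomial yields $p^\circ\in\Pi_n$ with $\sup_I|p^\circ-\bar\varphi|\lesssim r_n$. It is a candidate, because $\bar\varphi=o(1)$ on $I$. It also satisfies $\|p^\circ-\varphi\|_B^2\lesssim|I|r_n^2$. Since $V_n\log n/n\asymp|I|r_n^2$, Lemma 5.2 gives
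$$\int_I(\hat p_I-p^\circ)^2\lesssim|I|r_n^2 .$$
Equivalence of norms on polynomials of degree less than $k$ then gives $\sup_I|\hat p_I-\bar\varphi|\lesssim r_n$. A union bound makes this simultaneous in $I$ and $\ell$.

The function $\tilde g_\ell+\bar\varphi$ equals $g_\ell$ plus a constant, and $D_\ell$ contains a zero of $g_\ell$. The bound for $\hat g_\ell$ follows. The bound for $\hat\mu$ follows from it and from (5.3), because $Q_\ell\subset D_\ell$. ∎

The next lemma supplies all our lower bounds.

**Lemma 5.4.** *Let $P$ be inner. There are $\lambda_0>0$ and $A<\infty$, depending on $P$, with the following property. For every $\varphi\in\mathcal H_k(1)$ and $0<\lambda\le\lambda_0$, some $P_\varphi\in\mathcal P$ has median $m(x)+\lambda\varphi(x_\ell)$ and the same $f$ and $G$ as $P$. The laws of one observation satisfy*
$$\mathrm{KL}(P_\varphi,P)\le A\lambda^2\,\mathcal I_\ell(\varphi).$$

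*Proof.* Put $y(x)=m(x)+\lambda\varphi(t)$ and $e(x)=\frac12-\Phi(y(x)|x)$. Then $|e(x)|\le L\lambda|\varphi(t)|$. Call $x$ *visible* if $m(x)\le\tau+|\varphi(t)|^{1/s}$. Set $h(x)=\iota/2$ at visible points and $h(x)=(\iota/2)|\varphi(t)|^{1/s}$ elsewhere.

Leave $\Phi(\cdot|x)$ unchanged when $\varphi(t)=0$. Otherwise, define
$$\Phi_\varphi(z|x)=\Phi(z|x)+e(x)\,\chi\Big(\frac{z-y(x)}{h(x)}\Big). \tag{5.4}$$
For $\lambda\le\iota/2$, the added term is supported in $[0,T]$. Its derivatives up to order $s$ are $O(\lambda|\varphi|h^{-s})=O(\lambda)$. For small $\lambda$, (5.4) therefore defines a law in $\mathcal P$, and its median is $y(x)$.

If $x$ is not visible, then $y(x)-h(x)\ge m(x)-|\varphi(t)|^{1/s}>\tau$. The conditional law of $Y\wedge\tau$ is unchanged, and so is that of $(Z,\delta)$.

If $x$ is visible, the chi-square divergence between the conditional laws of $Y$ is $O(e(x)^2)$, because the density is at least $a$ and $h(x)$ is constant. Censoring cannot increase this divergence, which dominates the Kullback–Leibler divergence. Integration over $x$ completes the proof. ∎

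Note that the $\ell$-th component under $P_\varphi$ is exactly $\eta_\ell+\lambda\varphi$.

### 5.2 Proof of Theorem 3.1

#### 5.2.1 Identification

Under (C.1–3), the observed law determines $G$ before $\tau$. It therefore determines $\Phi(z|x)$ for $z\le\tau$ and almost every $x$. By continuity of $m$, it determines $m\wedge\tau$ everywhere, and hence $\mu$ and each $\eta_\ell\wedge\tau$. In addition,
$$a\,(m(x)-\tau)_+\le\big(\tfrac12-\Phi(\tau|x)\big)_+\le L\,(m(x)-\tau)_+ .$$
Two observationally equivalent medians $m,m'$ thus satisfy $(m'-\tau)_+\le(L/a)(m-\tau)_+$ almost everywhere, and everywhere by continuity. By symmetry they have the same sets $\mathcal O_\ell$. Formula (2.1) now gives the first assertion.

If $\eta_\ell(t)>\tau$, a sufficiently small bump $\varphi$ centred at $t$ has $\mathcal I_\ell(\varphi)=0$. Lemma 5.4 gives the second assertion.

#### 5.2.2 The upper bound

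Condition on the first three parts, on the event of Lemma 5.3. Each $g_j$ is $L$-Lipschitz and has a zero, so
$$\mathrm{Leb}\{g_{-\ell}\le y\}\ge\{1\wedge y/(dL)\}^{d-1},\qquad y>0. \tag{5.5}$$
Since $r_n=o(\varepsilon_n)$, the set $B_\ell$ contains $\{g_{-\ell}\le\varepsilon_n^{1/s}/2\}$. Hence $\mathrm{Leb}(B_\ell)\gtrsim\varepsilon_n^{(d-1)/s}$.

By (5.1) and Lemma 5.3, the responses in (2.3) satisfy the hypotheses of Lemma 5.2 with $\theta(x)=\eta_\ell(t)$ and $\beta\lesssim\varepsilon_n$. For a function $h$ of $t$ alone, $\|h\|^2_{B_\ell}\asymp\mathrm{Leb}(B_\ell)\int h^2$. Therefore
$$\int_0^1(\hat\eta_\ell-\eta_\ell\wedge\tau)^2\lesssim\varepsilon_n^2+\frac{V_n\,\varepsilon_n^{-1/k}}{n\,\varepsilon_n^{(d-1)/s}}=2\varepsilon_n^2 .$$
The estimators are bounded, and the exceptional events have probability $\lesssim n^{-2}$. This proves the bound for $\hat\eta_\ell$. The bound for $\hat m$ follows from (2.1) and Lemma 5.3.

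#### 5.2.3 The lower bound in the case $\gamma<1$

By symmetry, take $\ell=1$. Let $\theta$ be smooth and nondecreasing, with $\theta(0)=\tau/2$ and $\theta=\tau$ on $[1/2,1]$. Put
$$m(x)=\theta(x_1)+c_1\sum_{j\ge2}x_j,\qquad c_1=\frac{\min(\tau,T-\tau)}{2d}.$$
Let $\mathbf X$ be uniform, let $Y-m(\mathbf X)$ be uniform on $[-T,T]$ and independent of $\mathbf X$, and let $C=\tau$. This law $P$ is inner when $a$ is small and $L$ is large. For $t\ge1/2$, it satisfies $v_1(t,b)\le(b/c_1)^{d-1}$.

Choose $J\asymp\varepsilon_n^{-1/k}$ bumps
$$\varphi_j(t)=-c\,\varepsilon_n\,\chi\big((t-t_j)/\varepsilon_n^{1/k}\big)$$
with disjoint supports in $[1/2,1]$. Take $c\le 1$ so small that $\varphi_\sigma=\sum_j\sigma_j\varphi_j$ belongs to $\mathcal H_k(1)$ for every $\sigma\in\{0,1\}^J$. Apply Lemma 5.4 with a fixed small $\lambda$. Since $\varphi_\sigma\le0$, every resulting law has $\mathcal O=[0,1]^d$.

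Two of these laws whose indices differ only at $j$ agree outside the $j$-th strip. Inside that strip, one of them agrees with $P$. For $n$ observations, their divergence is therefore at most
$$An\lambda^2\mathcal I_1(\varphi_j)\lesssim\lambda^2n\,\varepsilon_n^{2+1/k+(d-1)/s}=\lambda^2 .$$
Their total variation distance is at most $1/2$ when $\lambda$ is small. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) bounds the maximal risk for $\eta_1$ below by a constant times $\sum_j\int\varphi_j^2\asymp\varepsilon_n^2$.

An estimator of $m$ yields an estimator of $\eta_1$: subtract $c_1\sum_{j\ge2}x_j$ and integrate over $x_{-1}$. This operation does not increase the $L^2$ loss, so the same lower bound holds for $m$.

#### 5.2.4 The lower bound in the case $\gamma=1$

Keep the same construction, but let $C$ be uniform on $[0,\tau]$. Put $b=\varepsilon_n^{1/s}$. At the visible points that are perturbed, $|y(x)-\tau|\le b$. At those points, replace the bump in (5.4) by
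$$\psi(z)=\chi\Big(\frac{z-y(x)}{\iota/2}\Big)\,\frac{\log\{(z-y(x))^2+b^2\}}{\log b^2}.$$
Then $\psi(y(x))=1$ and, for $z\in[0,T]$ and $1\le j\le s$,
$$|\psi(z)|\lesssim\frac{1+|\log(|z-\tau|+b)|}{\log(1/b)},\qquad|\psi^{(j)}(z)|\lesssim\frac{(|z-\tau|+b)^{-j}}{\log(1/b)} .$$
Since $|e(x)|\lesssim\lambda b^s$, the perturbed laws still belong to $\mathcal P$.

Given $x$, uncensored observations have density $G\Phi'$ on $[0,\tau]$, and censored observations have density $(1-\Phi)/\tau$. The conditional chi-square divergence is therefore
$$\lesssim e(x)^2\int_0^\tau\{(\tau-z)\psi'(z)^2+\psi(z)^2\}\,dz\lesssim\frac{\lambda^2\varepsilon_n^2}{\log n}.$$
The visible points of one strip have measure $\lesssim\varepsilon_n^{1/k+(d-1)/s}$. Neighbouring laws again have divergence $\lesssim\lambda^2$ for $n$ observations, and the proof ends as before. ∎

### 5.3 Proof of Theorem 3.2

We omit the index $\ell$ from $\eta_\ell$, $v_\ell$, $\mathcal I_\ell$, $\omega_\ell$ and $\mathcal S_\ell$. For part (i), condition on the first three parts, on the event of Lemma 5.3.

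#### 5.3.1 Coverage

Fix a triple with $N_E\ge q$, and condition also on the covariates of the fourth part. By Lemmas 5.1 and 5.3, each value entering $S$ has variance $\lesssim V_n$ and expectation
$$w\,\{p(X_\ell)-\eta(X_\ell)\}+O(r_n+b^s),\qquad a\le w\le L .$$
Apply (5.2) and a union bound over the triples. For $A_1$ large enough, with probability at least $1-n^{-3}$, all triples with $N_E\ge q$ satisfy
$$a\min_I|p-\eta|-\Lambda\le|S|\le L\max_I|p-\eta|+\Lambda. \tag{5.6}$$
For the left inequality, observe that $p-\eta$ either vanishes somewhere in $I$ or has constant sign there. Thus $\eta\in\mathcal S$, which proves coverage.

By the Chernoff bound, we may also assume that $N_E\ge\mathbb EN_E/2$ for every triple with $\mathbb EN_E\ge q$. This excludes a further event of probability at most $n^{-3}$.

#### 5.3.2 Constraints on the elements of $\mathcal S$

We claim that there are constants $\epsilon_0\le1$, $A_2$ and $A_3$ with the following property. If $\theta\in\mathcal S$, $r_n\le\epsilon\le\epsilon_0$, and $J$ is a closed interval of length at most $\epsilon^{1/k}$, then
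$$\epsilon^2\int_Jv(t,\epsilon^{1/s})\,dt\ge A_2r_n^{2+1/k}\quad\Longrightarrow\quad\min_J|\theta-\eta|\le A_3\epsilon. \tag{5.7}$$

Let $I$ be the largest grid interval in $J$. Since $v\le1$ and $r_n^{2+1/k}=V_n\log n/n$, the interval $I$ carries at least half of the integral. Choose $p\in\Pi_n$ with $\max_J|p-\eta|\lesssim\epsilon$. Then $|p+\hat g_{-\ell}-m|\lesssim\epsilon$ on $I\times D_{-\ell}$.

Recall that $m\ge a$. For $\epsilon_0$ small, there is therefore a grid value $b\lesssim\epsilon^{1/s}$, with $b\le b_0$, such that
$$E\supset\{(t,u):t\in I,\ g_{-\ell}(u)\le a/4,\ m(t,u)\le\tau+\epsilon^{1/s}\}.$$
For fixed $t$, the two conditions on $u$ define nested sublevel sets of $g_{-\ell}$. By (5.5), their intersection has measure $\gtrsim v(t,\epsilon^{1/s})$.

Taking $A_2$ large now gives $N_E\ge\max(q,\,V_n\epsilon^{-2}\log n)$. Hence $\Lambda\lesssim\epsilon$, and $|S|\lesssim\epsilon$ by (5.6). The definition of $\mathcal S$ yields (5.7).

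Fix $\theta\in\mathcal S$ and put $\varphi=(\theta-\eta)/\max(2A_3,2L/\epsilon_0)$, so that $\varphi\in\mathcal H_k(\epsilon_0)$. By (5.7),
$$|J|\le\epsilon^{1/k}\ \text{ and }\ |\varphi|\ge\epsilon\text{ on }J\quad\Longrightarrow\quad\epsilon^2\int_Jv(t,\epsilon^{1/s})\,dt\lesssim r_n^{2+1/k}. \tag{5.8}$$
This also holds for $0<\epsilon<r_n$, simply because $v\le1$.

#### 5.3.3 The width

Fix $t_0$ with $\varphi(t_0)\ne0$, and put
$$h=\max_{0\le i<k}|\varphi^{(i)}(t_0)|^{1/(k-i)}\le1,\qquad W=[t_0-h/4,\,t_0+h/4]\cap[0,1].$$
Let $j$ attain this maximum. Taylor's formula gives
$$|\varphi^{(i)}(t)-\varphi^{(i)}(t_0)|\le(e^{1/4}-1)h^{k-i},\qquad t\in W,\ i<k.$$
On $W$ we therefore have $|\varphi^{(i)}|\le2h^{k-i}$ for all $i\le k$, and $|\varphi^{(j)}|\ge h^{k-j}/2$. For a small constant $c\le1/4$, the function
$$\varphi_1(t)=c\,\varphi(t)\,\chi\big(4(t-t_0)/h\big)$$
belongs to $\mathcal H_k(1)$. We show that
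$$\mathcal I(\varphi_1)\lesssim r_n^{2+1/k}\log n=V_n\log^2n/n. \tag{5.9}$$

Suppose first that $j=0$, and put $\epsilon=h^k/2$. Then $|W|\le\epsilon^{1/k}$ and $|\varphi_1|\le\epsilon\le|\varphi|$ on $W$. So (5.8) gives (5.9).

Suppose now that $j\ge1$. By Rolle's theorem, $\varphi$ takes each value at most $j$ times on $W$. Consider a subinterval of $W$ of length $l$ on which $|\varphi|\le2\epsilon$. A $j$-th difference with step $l/j$ gives
$$(l/j)^j\,h^{k-j}/2\le2^{j+1}\epsilon .$$
Since $l\le h$, it follows that $l\lesssim\epsilon^{1/k}$.

The set $\{t\in W:\epsilon\le|\varphi(t)|<2\epsilon\}$ is thus a union of a bounded number of intervals of length at most $\epsilon^{1/k}$. On this set $|\varphi_1|\le\epsilon$, so by (5.8) it contributes $\lesssim r_n^{2+1/k}$ to $\mathcal I(\varphi_1)$. There are $O(\log n)$ levels $\epsilon=2^ir_n\le\epsilon_0$ with $i\ge0$. The remaining set $\{t\in W:|\varphi(t)|<r_n\}$ has measure $\lesssim r_n^{1/k}$ and also contributes $\lesssim r_n^{2+1/k}$. This proves (5.9).

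By (5.9) and (3.1),
$$|\theta(t_0)-\eta(t_0)|\lesssim|\varphi_1(t_0)|\lesssim\omega\big(t_0;\,n/(V_n\log^2n)\big).$$
This proves (i) for the components. Since $v\le1$, a single bump shows that $\omega(t;N)\gtrsim N^{-k/(2k+1)}$. The term $A_0r_n$ in the band for $m$ is therefore absorbed.

#### 5.3.4 The lower bound

Choose $\varphi\in\mathcal H_k(1)$ with $n\mathcal I(\varphi)\le1$ and $|\varphi(t)|\ge\omega(t;n)/2$. By Lemma 5.4 and Pinsker's inequality, some $\lambda=\lambda(P,\alpha)$ makes the total variation distance between the sample laws under $P$ and $P_\varphi$ at most $\alpha$.

With $P$-probability at least $1-3\alpha$, the interval then contains both $\eta(t)$ and $\eta(t)+\lambda\varphi(t)$. Its length is at least $\lambda\,\omega(t;n)/2$. For $m(x)$, apply the same argument to the index $\ell$ that maximizes $\omega_\ell(x_\ell;n)$. ∎

### 5.4 Proof of Corollary 3.1

We prove (ii) first. Put
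$$\Psi(\epsilon)=N\epsilon^{2+1/k}(\Delta+\epsilon^{1/\nu})_+^\rho,$$
and let $\epsilon_*$ be the unique solution of $\Psi(\epsilon_*)=1$. In each of the three ranges of $\Delta$, direct substitution shows that $\epsilon_*$ has the order displayed in the corollary. In particular, $\epsilon_*$ is small for $t$ near $t_0$ and $N$ large. It remains to prove that $\omega_\ell(t;N)\asymp\epsilon_*$. We use the identity
$$v_\ell(t',b)=\mathrm{Leb}\{g_{-\ell}\le\tau-\eta_\ell(t')+b\}.$$

For the lower bound, take $\varphi=c\,\epsilon\,\chi((\cdot-t)/\epsilon^{1/k})\in\mathcal H_k(1)$, with $c\le1$. On its support,
$$\tau-\eta_\ell+|\varphi|^{1/s}\le\Delta+(L+1)\epsilon^{1/\nu}.$$
Hence $N\mathcal I_\ell(\varphi)\le\Psi(A\epsilon)$ for a constant $A$. The choice $\epsilon=\epsilon_*/A$ gives $\omega_\ell(t;N)\gtrsim\epsilon_*$.

For the upper bound, let $\varphi\in\mathcal H_k(1)$ satisfy $|\varphi(t)|\ge\epsilon$, with $\epsilon$ small. Put $h=c\,\epsilon^{1/k}$. Let $J$ consist of the points at distance between $h/2$ and $h$ from $t$, on the side where $\eta_\ell$ is smaller.

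The Taylor polynomial $p$ of $\varphi$ at $t$, of degree $k-1$, satisfies $|\varphi-p|\le c^k\epsilon$ on $J$. Equivalence of norms on polynomials gives $\max_J|p|\gtrsim|p(t)|$ and $h\max_J|p'|\lesssim\max_J|p|$, with constants depending only on $k$. For $c$ small, it follows that $|\varphi|\gtrsim\epsilon$ on a subinterval of $J$ of length $\gtrsim h$.

On that subinterval, $\tau-\eta_\ell+|\varphi|^{1/s}\ge\Delta+c'\epsilon^{1/\nu}$ for some $c'>0$. Therefore $N\mathcal I_\ell(\varphi)\ge\Psi(c''\epsilon)$ for some $c''>0$. This exceeds one when $\epsilon=2\epsilon_*/c''$, so $\omega_\ell(t;N)\lesssim\epsilon_*$.

For (i), inequality (5.5) gives $v_\ell\asymp1$ near $t_0$. The same two arguments then apply with $\Psi(\epsilon)=N\epsilon^{2+1/k}$. ∎
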